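# How Far Can Mixture Sampling Be Improved? Worst-Case Limits for Gaussian Mutations from Few Direction Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale evolution strategies need mutations from a Gaussian distribution with covariance $I+QQ^T$. The fast mixture sampling (FMS) of He, Zheng and Zhou adds a combination of only $l$ of the $m$ columns of $Q$ to isotropic noise, and its moments are accurate to order $1/l$. We determine, up to absolute constants, how accurate a sampler of this form can be. The error is the total variation distance, in the worst case over all dimensions, all $m$, and all $Q$ with $\operatorname{tr}QQ^T\le\tau$, where $\tau\ge1$.

If the coefficients are independent of the noise and use only the lengths of the columns, the optimal error is of order $\min\{1,\tau^{3/2}/l\}$, and a reweighted FMS attains it. Among all samplers with coefficients independent of the noise, the optimal error is of order $\min\{1,\tau^2/l^{3/2}\}$, and we give an algorithm that attains it. If the coefficients may depend on the noise, an exact sampler exists for $l\ge4\tau+3$, while no sampler is exact on all inputs for $l<\tau$. The exact sampler is an existence result without a running-time bound.

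## I. Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) [1] searches with Gaussian mutations whose covariance is learned during the run. In dimension $n$, a full covariance matrix makes each mutation cost $O(n^2)$. Many large-scale variants therefore describe the covariance by $m$ direction vectors. Some use all of them in every mutation [2]. Others use a subset and give up the Gaussian law [3].

He, Zheng and Zhou [4] gave the second approach an explicit probability model. Their strategy MMES uses fast mixture sampling (FMS), which adds $l$ randomly chosen direction vectors, with Gaussian coefficients, to isotropic noise. They call $l$ the mixing strength. They prove that FMS has the target covariance and that each higher moment has error $O(1/l)$, with a constant depending on the direction vectors. The covariance identity for $l=1$ also appears in [5].

To see what could be improved, we distinguish three nested classes of samplers. All of them add at most $l$ direction vectors to the noise.

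- An *oblivious* sampler draws the coefficients independently of the noise, knowing only the lengths of the vectors. FMS is of this type.
- A *mixture* sampler draws them independently of the noise, with full knowledge of the vectors.
- A *coupled* sampler may also look at the noise.

We ask for total variation bounds that are uniform in $n$ and $m$. The only other parameter is a bound $\tau\ge1$ on the variance added by the direction vectors, in units of the noise variance of one coordinate. The first question is:

***Q1: Can a different oblivious rule do better than FMS?***

In the worst case it gains at most a constant factor, provided FMS selects vectors in proportion to their squared lengths. The optimal error is of order $\min\{1,\tau^{3/2}/l\}$. Any further improvement must use more information, which leads to:

***Q2: What is the best accuracy of any mixture sampler?***

The answer is of order $\min\{1,\tau^2/l^{3/2}\}$. It is attained by a new method, bridge mixture sampling (BMS), in which later coefficients correct the errors made by earlier ones. Since this error is still polynomial in $l$, we finally ask:

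***Q3: Can the error vanish at a mixing strength that does not depend on $m$?***

For coupled samplers it can. The least mixing strength that is exact for all inputs lies between $\tau$ and $4\tau+3$.

Section II sets up the problem and gives the limits of oblivious and mixture samplers. Section III presents BMS, and Section IV treats exact sampling. Section V compares the results with each other and with earlier work, and Section VI concludes. All proofs are in the appendices.

## II. Limits of Mixture Sampling

### A. Target Distribution and Samplers

The target covariance in [4] is $(1-\gamma)I+\gamma\sum_j\alpha_j\tilde q_j\tilde q_j^T$, where $\alpha$ is a probability vector and the $\tilde q_j$ are the stored directions. We divide mutations by $\sqrt{1-\gamma}$ and put $q_j=\sqrt{\gamma\alpha_j/(1-\gamma)}\,\tilde q_j$. The target becomes
$$\mathcal P_a=\mathcal N(0,I+A),\qquad A=QQ^T,\qquad Q=[q_1,\dots,q_m].$$
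We assume that all columns are nonzero. In these units FMS returns
$$z=z_0+\sum_{k=1}^l\frac{z_k\,q_{i_k}}{\sqrt{l\alpha_{i_k}}},\tag{1}$$
where $z_0\sim\mathcal N(0,I_n)$, the scalars $z_k\sim\mathcal N(0,1)$ and the indexes $i_k\sim\alpha$ are independent.

A *sampler with mixing strength* $l\ge1$ assigns to each $Q$ a joint law of $z_0\sim\mathcal N(0,I_n)$ and $c\in\mathbb R^m$, where $c$ has at most $l$ nonzero entries almost surely. Its output is
$$z=z_0+Qc.$$
A coupled sampler has no further restriction. In a mixture sampler, $c$ is independent of $z_0$. An oblivious sampler is a mixture sampler in which the law of $c$ depends only on $n$ and $|q_1|,\dots,|q_m|$.

The *error* on $Q$ is $\sup_B|\Pr(z\in B)-\mathcal P_a(B)|$. For each class, take the supremum of the error over all $n$, $m$ and $Q$ with $\operatorname{tr}A\le\tau$, and then the infimum over the samplers in the class. This defines
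$$\mathcal E_{\rm obl}(\tau,l)\ \ge\ \mathcal E_{\rm mix}(\tau,l)\ \ge\ \mathcal E_{\rm cpl}(\tau,l).$$
The symbol $\asymp$ denotes equality up to positive absolute constants.

### B. Two Tools

The upper bounds use a standard Hermite expansion in the following form.

**Lemma 1.** *Let $f$ be measurable with $|f|\le1$, and let $F(x)=\mathbb Ef(x+z_0)$. Let $\nu$ be a finite positive measure with $\int e^{|y|^2/2}d\nu<\infty$ and $\int y^{\otimes3}d\nu=0$. Then for every $x$,*
$$\Big|\int\big[F(x+y)-F(x)-y^T\nabla F(x)-\tfrac12y^T\nabla^2F(x)y\big]d\nu(y)\Big|^2\le\sum_{k\ge4}\frac1{k!}\iint\langle y,y'\rangle^k\,d\nu(y)\,d\nu(y').$$

A discrepancy in moments does not by itself give a lower bound in total variation, because rare large values can dominate a moment. Our lower bounds use majority votes instead.

**Lemma 2.** *Let $k$ be odd, and let $\xi_1,\dots,\xi_k\in\{\pm1\}$ be independent with nonnegative means. Put*
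$$\Psi=\mathbb E\operatorname{sgn}\sum_i\xi_i,\qquad \pi_k=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}},$$
*and let $a\in[0,1]$.*

1. *If at least $h$ of the means are at least $a$, then $\Psi\ge\pi_k(1-ka^2/2)\,ha$.*
2. *If all means are at most $a$, then $\Psi\le\pi_kka$.*

### C. Accuracy of Oblivious Samplers

**Theorem 1.** *For all $\tau\ge1$ and $l\ge1$,*
$$\mathcal E_{\rm obl}(\tau,l)\asymp\min\{1,\tau^{3/2}/l\}.$$
*The sampler (1) with $\alpha_j=|q_j|^2/\operatorname{tr}A$ has error at most $2\tau^{3/2}/l$ whenever $\operatorname{tr}A\le\tau$.*

This answers ***Q1***. The choice of $\alpha$ is the length-squared sampling of [6], and it leaves the target unchanged. The lower bound covers selection without replacement, stratified selection, and dependent or non-Gaussian coefficients, as long as the rule is oblivious.

### D. A Lower Bound for Every Mixture Sampler

**Theorem 2.** *Let $\tau>0$, $m=n=16l+1$, and $s=\min\{\tau/m,\,m^{-1/4}\}$. On $Q=\sqrt s\,I_m$, which has $\operatorname{tr}A\le\tau$, every mixture sampler has error at least*
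$$\tfrac1{80}\min\{1,\ \tau^2(16l+1)^{-3/2}\}.$$

Appending zero coordinates does not affect either lower-bound proof. The examples for Theorems 1 and 2 can therefore be taken with $m\ll n$.

## III. The Proposed Algorithm: BMS

### A. Working Procedure

Ideal coefficients are the endpoint $W_1$ of a Brownian motion in $\mathbb R^m$. FMS in effect replaces this motion by $l$ independent jumps, each in one coordinate, and every jump affects the output in full.

BMS first draws a vector $w$ distributed as a noisy observation of the endpoint. It then imitates, by one-coordinate jumps, the Brownian motion conditioned on that observation. The conditioning creates a drift that cancels most of each jump along the dominant eigenvectors of $A$. Conditioned Brownian motion is used in a related way by Föllmer [7], and for central limit theorems by Eldan, Mikulincer and Zhai [8].

Given $\tau\ge\operatorname{tr}A$, set
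$$\kappa=l/48,\qquad\eta=\tau/\kappa,\qquad M=Q^TQ/\eta,\qquad\Phi_t=(I+(1-t)M)^{-1}.$$
Thus $\operatorname{tr}M\le\kappa$. At time $t\in[0,1]$, with current coefficient vector $c$, define
$$b=\Phi_t(w-Mc),\qquad\beta=(I-\Phi_t)b,\qquad\rho_j=M_{jj}+b_j^2+\beta_j^2,\qquad u_j=b_j/\sqrt{\rho_j}.\tag{2}$$

**Algorithm 1 (BMS).**

1. Draw $w\sim\mathcal N(0,M+M^2)$ and set $c=0$.
2. Let $t$ run from $0$ to $1$. Each coordinate $c_j$ jumps
$$\text{by }\pm\frac1{2\sqrt{\rho_j}}\text{ at rate }\tfrac43\rho_j(1\pm u_j),\qquad\text{by }\pm\frac1{\sqrt{\rho_j}}\text{ at rate }\tfrac16\rho_j(1\mp u_j).$$
3. If an $(l+1)$-th jump occurs, stop and reset $c=0$.
4. Draw an independent $z_0\sim\mathcal N(0,I_n)$ and return $z_0+Qc$.

The rates are nonnegative because $|u_j|\le1$. They are chosen so that the jump measure $\nu_j$ of coordinate $j$ satisfies
$$\int d\nu_j=3\rho_j,\qquad\int s\,d\nu_j=b_j,\qquad\int s^2d\nu_j=1,\qquad\int s^3d\nu_j=0.\tag{3}$$

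### B. Approximation Accuracy Analysis

**Theorem 3.** *If $\operatorname{tr}A\le\tau$ and $l\ge48\tau$, the error of BMS is at most*
$$42\,\tau^2l^{-3/2}+e^{-l/480}.$$
*Together with Theorem 2, this gives for all $\tau\ge1$ and $l\ge1$*
$$\mathcal E_{\rm mix}(\tau,l)\asymp\min\{1,\tau^2/l^{3/2}\}.$$

This answers ***Q2***. It also shows that orthogonal directions of equal length are a worst case, up to a constant factor.

### C. Complexity

We count real arithmetic operations and scalar random draws. Assume that $Q^TQ$ and its eigendecomposition are available.

Step 2 can be simulated exactly by thinning [9]. Split $[0,1]$ into $O(\log(l+1))$ intervals, on each of which $1+(1-t)\kappa$ changes by a factor of at most two. Between jumps within one interval, $|b|$ is nondecreasing and at most doubles.

Hence the total rate stays between $3$ and $24$ times the value of $\operatorname{tr}M+|b|^2$ at the latest jump or interval start. Thinning accepts each proposal with probability at least $1/8$, so it needs $O(l)$ evaluations of (2) in expectation.

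One mutation therefore costs $O(ln+lm^2)$ expected time. For the default $m=2\lceil\sqrt n\rceil$ of [4], this is $O(ln)$, as for FMS. Unlike FMS, BMS also needs $O(mn+m^3)$ preprocessing when one direction is replaced and the others are reweighted.

## IV. Exact Sampling at a Finite Mixing Strength

Let $d=\operatorname{tr}\big(A(I+A)^{-1}\big)$ be the effective dimension. It is at most $\operatorname{tr}A$, and a single very long direction adds at most one to it.

**Theorem 4.** *For every $Q$, there is a coupled sampler whose output has exactly the law $\mathcal P_a$ and which almost surely uses at most*
$$\min\{4\operatorname{tr}A+3,\ 5d+3\}$$
*direction vectors.*

For orthogonal directions, coupling each coordinate separately changes $O(d)$ coordinates on average, but it changes all $m$ with positive probability. Theorem 4 gives a bound that is never exceeded, and it holds for arbitrary directions. The next statement shows that its order cannot be improved.

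**Proposition 1.** *Let the columns of $Q$ be orthogonal.*

1. *If $l<d$, the errors of all coupled samplers on $Q$ are bounded away from zero. In particular, $\mathcal E_{\rm cpl}(\tau,l)>0$ for $l<\tau$.*
2. *If $|q_j|\ge1$ for all $j$ and $l\le m/10$, every coupled sampler has error at least $1-2e^{-m/600}$.*

Theorem 4 and Proposition 1 answer ***Q3***.

## V. Comparative Studies

### A. The Three Classes

The table collects the results for $\tau\ge1$ and for $\varepsilon>0$ below a small absolute constant.

| Class | Optimal worst-case error | Least $l$ for error $\varepsilon$ | Attained by |
|---|---|---|---|
| Oblivious | $\asymp\min\{1,\tau^{3/2}/l\}$ | $\asymp\tau^{3/2}/\varepsilon$ | length-squared FMS |
| Mixture | $\asymp\min\{1,\tau^2/l^{3/2}\}$ | $\asymp\tau^{4/3}/\varepsilon^{2/3}$ | BMS |
| Coupled | $0$ for $l\ge4\tau+3$ | $\asymp\tau$ | Theorem 4 (existence) |

### B. Earlier Results

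The closest result is the $O(1/l)$ moment bound of [4], which concerns a fixed $Q$ and one sampler. Rates of the same type are known in other models. They appear for conditionally Gaussian outputs of wide neural networks [10], and for the mean update of evolution strategies with low-rank matrix perturbations [11]. These works study given distributions and do not optimize over sparse samplers.

The obstruction behind Theorem 2 is known in statistics. Carpentier and Verzelen [12] study tests of sparsity under Gaussian noise of unknown variance, where three moments can be matched and higher moments must be used. The critical scale $\tau\approx m^{3/4}$ of our orthogonal example is in essence their detection boundary, and trigonometric statistics also appear in their work. The majority argument adds a bound of the right order when the error is small.

We are not aware of earlier versions of the upper bound in Theorem 3 for arbitrary directions, or of the coupling in Theorem 4.

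### C. The Default Parameters of MMES

With the default learning rate $4/n$ of [4], we have $|q_j|^2\ge4|\tilde q_j|^2/n$. Suppose the stored directions are orthogonal and have squared length at least $n/4$. Then Proposition 1 shows that the error at $l=4$ tends to one as $m$ grows, for every sampler.

This concerns only closeness to the Gaussian. It does not contradict the optimization results of [4], whose authors observe that a less Gaussian mutation can search better.

## VI. Conclusion

For direction vectors of bounded total variance, the order $1/l$ of FMS is the worst-case limit of oblivious sampling. Using the geometry of the directions improves it to $l^{-3/2}$ and no further. Letting the coefficients depend on the noise removes the error at a finite mixing strength. Our constants are not optimized, and we make no claim about optimization performance.

Two questions remain open. One is whether exact sampling is always possible with $l=\lceil\tau\rceil$. The other is whether a coupling as in Theorem 4 can be computed in $O(ln)$ time per mutation after preprocessing.

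## Appendix A: Proof of Lemma 1

Expand
$$\exp(y^Tz_0-|y|^2/2)=\sum_{k\ge0}h_k(y),$$
where $h_k(y)$ is homogeneous of degree $k$ in $y$. This is the Hermite expansion. It converges in $L^2$, and
$$\mathbb E[h_k(y)h_{k'}(y')]=\mathbf 1_{k=k'}\,\langle y,y'\rangle^k/k!.$$

By a change of variables, $F(x+y)=\mathbb E[f(x+z_0)\sum_kh_k(y)]$. The terms with $k\le2$ form the second-order Taylor polynomial of $F$ at $x$. Also $\int h_3\,d\nu=0$ by assumption. The integral in the lemma thus equals
$$\mathbb E\Big[f(x+z_0)\int\sum_{k\ge4}h_k(y)\,d\nu(y)\Big].$$
The Cauchy–Schwarz inequality and orthogonality give the bound. The exchanges of sums and integrals are justified by $\sum_k|\langle y,y'\rangle|^k/k!\le e^{(|y|^2+|y'|^2)/2}$. ∎

## Appendix B: Proof of Lemma 2

View $\Psi$ as a function of the means $a_1,\dots,a_k$. It vanishes at the origin, and
$$\partial_i\Psi=\Pr\Big(\sum_{j\ne i}\xi_j=0\Big)=\pi_k\operatorname*{avg}_{\epsilon}\prod_{j\ne i}(1+\epsilon_ja_j),$$
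where the average is over sign vectors with sum zero. In particular, $\Psi$ is nondecreasing in each mean.

If all $a_j\in[0,a]$, the arithmetic–geometric mean inequality gives
$$\partial_i\Psi\ge\pi_k(1-a^2)^{(k-1)/2}\ge\pi_k(1-ka^2/2).$$
For part 1, lower $h$ of the means to $a$ and the others to zero, and integrate along the segment from the origin.

For part 2, raise all means to $a$. When all means equal $v$, we have $\partial_i\Psi=\pi_k(1-v^2)^{(k-1)/2}\le\pi_k$. Integrate over $v\in[0,a]$. ∎

**The majority test.** Call $\psi(x)=p_0+p_1\cos x+p_2\cos2x$ *admissible* if $|p_0|+e^{1/2}|p_1|+e^2|p_2|\le1$. Then
$$g(y)=p_0+e^{1/2}p_1\cos y+e^2p_2\cos2y$$
satisfies $|g|\le1$ and $\mathbb Eg(x+\zeta)=\psi(x)$ for $\zeta\sim\mathcal N(0,1)$.

Fix $k$ coordinates. Given a vector $z$, draw independent signs whose means are the values of $g$ at those coordinates. Let $f(z)\in[-1,1]$ be the expected sign of their sum.

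Suppose the chosen coordinates are $X_i+\zeta_i$, with standard normal $\zeta_i$ and all $2k$ variables independent. Then the signs are independent with means $\mathbb E\psi(X_i)$. Lemma 2 applies to $\mathbb Ef(z)$ whenever these means are nonnegative.

## Appendix C: Proof of Theorem 1

**Upper bound.** If $l<2\tau$, the stated bound exceeds one. So assume $\delta:=\tau/l\le1/2$.

Each summand $Y$ in (1) is a standard normal scalar times an independent vector of squared length at most $\delta$. Its covariance is $A/l$. Replace the summands one at a time by independent vectors $G\sim\mathcal N(0,A/l)$.

After $i$ replacements, the sum contains a Gaussian part with covariance $S_i=I+(i/l)A$. Multiply by $S_i^{-1/2}$, and let $X$ be either $S_i^{-1/2}Y$ or $S_i^{-1/2}G$. Both are symmetric with covariance $B_i=S_i^{-1}A/l$, and both satisfy $\mathbb Ee^{|X|^2/2}<\infty$. For an independent copy $X'$ and $k\ge1$,
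$$\mathbb E\langle X,X'\rangle^{2k}\le((2k-1)!!)^2\,\delta^{2k-2}\|B_i\|_F^2.$$
For $Y$, this follows from the length bound. For $G$, conditioning on $X'$ and applying Jensen's inequality gives the bound $((2k-1)!!)^2\|B_i\|_F^{2k}$, and $\|B_i\|_F\le\delta$.

We have $((2k-1)!!)^2/(2k)!\le3/8$ for $k\ge2$. So the right side of Lemma 1 is at most $\frac12\delta^2\|B_i\|_F^2$ in both cases. The Taylor terms of order at most two have equal expectations. Conditioning on the remaining summands, we see that the next replacement changes the law by at most $\delta\|B_i\|_F$ in total variation.

The elementary inequality
$$\frac{x}{(1+vx)^2}\le\frac1{4v}\qquad(x\ge0,\ v>0)\tag{4}$$
gives $\|B_i\|_F^2\le\tau/(4li)$ for $i\ge1$. Also $\|B_0\|_F\le\delta\le\sqrt\tau$. Hence $\sum_{i<l}\|B_i\|_F\le2\sqrt\tau$, and the error is at most $2\tau^{3/2}/l$.

**Lower bound.** Let $k$ be the largest odd integer not exceeding $\tau$, so that $k\ge\tau/3$. Split $\mathbb R^{4k}$ into $k$ blocks of four coordinates. In each block draw $N$ direction vectors independently and uniformly from $\{\pm e_1,\dots,\pm e_4\}/\sqrt N$.

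Then $\operatorname{tr}A=k$, and $A\to I/4$ in probability as $N\to\infty$. All lengths are deterministic, so the coefficient vector $c$ of an oblivious sampler is independent of $Q$.

Condition on $c$. The first coordinates of $Qc$ in the $k$ blocks are independent. Let $X$ be one of them. For the indexes $j$ of its block, put $v_j=1-\cos(c_j/\sqrt N)\in[0,2]$. Then
$$\varphi:=\mathbb E\cos X=\prod_j(1-v_j/4),\qquad\mathbb E\cos2X=\prod_j(1-v_j+v_j^2/2).$$
On $[0,2]$ we have $(1-v/4)^4\le1-v+3v^2/8$, and therefore
$$1-v+v^2/2\ge(1-v/4)^4(1+v^2/8).$$

Suppose the block has at most $r$ nonzero coefficients, where $r\ge1$. Since $\sum v_j\ge4(1-\varphi)$, we get $\sum v_j^2\ge16(1-\varphi)^2/r$. Thus
$$\mathbb E\cos2X\ge\varphi^4+2\varphi^4(1-\varphi)^2/r.$$

Put $\varphi_*=e^{-1/8}$ and
$$\psi(x)=\tfrac1{14}\big(\cos2x-4\varphi_*^3\cos x+3\varphi_*^4\big).$$
This function is admissible, and its mean under $\mathcal N(0,1/4)$ is zero. On the other hand,
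$$14\,\mathbb E\psi(X)\ge\big(\varphi^4-4\varphi_*^3\varphi+3\varphi_*^4\big)+\frac{2\varphi^4(1-\varphi)^2}r.$$
The first term is nonnegative and vanishes only at $\varphi=\varphi_*$, where the second is positive. By compactness of $[0,1]$, there is an absolute constant $c_0>0$ with $\mathbb E\psi(X)\ge c_0/r$.

All blocks therefore have nonnegative means. At least $k/2$ blocks have at most $r=\max\{1,2l/k\}$ nonzero coefficients. Apply the majority test to the first coordinates of the blocks, with $a=\min\{c_0/r,k^{-1/2}\}$. Lemma 2 gives
$$\mathbb Ef(z)\ge\frac{a\sqrt k}{4\sqrt2},$$
where the expectation includes the draw of $Q$.

Under $\mathcal N(0,\frac54I)$ the test has mean zero, so $\mathbb E_Q\int f\,d\mathcal P_a\to0$ as $N\to\infty$. The worst-case error is thus at least $a\sqrt k/(8\sqrt2)$. Finally,
$$a\sqrt k=\min\{1,\ c_0\sqrt k,\ c_0k^{3/2}/(2l)\},$$
which is at least a constant times $\min\{1,\tau^{3/2}/l\}$. ∎

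## Appendix D: Proof of Theorem 2

Since $m\ge17$, we have $s\le1/2$. Put
$$\psi(x)=\tfrac19\big(1-\cos x-\tfrac32s\big)^2,\qquad a=\psi(0)=s^2/4.$$
The function $\psi$ is nonnegative. It is admissible because $\frac32+2e^{1/2}+\frac12e^2<9$. Also $ma^2\le1/16$. Apply the majority test to all $m$ coordinates.

For the sampler, condition on $c$. The signs are independent with means $\psi(\sqrt s\,c_j)\ge0$. At least $m-l\ge15m/16$ of these means equal $a$. By Lemma 2,
$$\mathbb Ef(z)\ge\tfrac{31}{32}\cdot\tfrac{15}{16}\,\pi_mma\ge0.9\,\pi_mma.$$

For the target, let $X\sim\mathcal N(0,s)$ and $v=1-\cos X$. Then
$$\mathbb Ev=1-e^{-s/2}\ge s/2-s^2/8,\qquad\mathbb Ev^2\le\mathbb EX^4/4=3s^2/4.$$
It follows that
$$\mathbb E\psi(X)=a-\tfrac19\big(3s\,\mathbb Ev-\mathbb Ev^2\big)\le a-\frac{s^2}{16}=\tfrac34a.$$
By Lemma 2, $\int f\,d\mathcal P_a\le0.75\,\pi_mma$. The error is at least half the difference of the two expectations, and
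$$0.075\,\pi_mma\ge\tfrac1{80}s^2\sqrt m=\tfrac1{80}\min\{1,\tau^2m^{-3/2}\}.\qquad∎$$

## Appendix E: Proof of Theorem 3

The assumption $l\ge48\tau$ means that $\eta\le1$. Let $T$ be the smaller of $1$ and the time of the $(l+1)$-th jump. Let $\mathcal O$ be the event that this jump occurs by time $1$. We consider the process up to and including time $T$, before any reset.

Every jump $s$ of coordinate $j$ satisfies
$$s^2\le1/\rho_j\le1/M_{jj}.\tag{5}$$
Given $w$, the state and the rates are therefore bounded up to $T$. This justifies Dynkin's formula conditionally on $w$.

We use the identities
$$(1-t)M\Phi_t=I-\Phi_t,\qquad\dot\Phi_t=M\Phi_t^2,\qquad\frac d{dt}\big[(1-t)\Phi_t\big]=-\Phi_t^2.$$
Between jumps, $\dot b=M\Phi_tb$. A jump $s$ of coordinate $j$ changes $b$ by $-sM\Phi_te_j$. At time zero, $b\sim\mathcal N(0,I-\Phi_0)$.

**Step 1: comparison with the Gaussian.** Put
$$X_t=Q\big(c+(1-t)b\big),\qquad y_j=Q\Phi_te_j.$$
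Between jumps, $\dot X_t=-\sum_jb_jy_j$. A jump $s$ of coordinate $j$ adds $sy_j$ to $X_t$. By (3), the jump measure $\nu$ of $X_t$ satisfies
$$\int y\,d\nu=\sum_jb_jy_j,\qquad\int yy^Td\nu=Q\Phi_t^2Q^T=:\Gamma_t,\qquad\int y^{\otimes3}d\nu=0.$$
Since $|y_j|^2=\eta(M\Phi_t^2)_{jj}\le\eta M_{jj}$, inequality (5) shows that $|y|^2\le\eta$ on the support of $\nu$.

Fix a measurable $f$ with $|f|\le1$. Define
$$F_t(x)=\mathbb Ef(x+z_0+G_t),\qquad G_t\sim\mathcal N\big(0,(1-t)Q\Phi_tQ^T\big),$$
with $G_t$ independent of $z_0$. Since $X_0\sim\mathcal N(0,Q(I-\Phi_0)Q^T)$, we have
$$\mathbb EF_0(X_0)=\int f\,d\mathcal P_a.$$
Outside $\mathcal O$ we have $T=1$ and $X_1=Qc$. Hence
$$|\mathbb Ef(z)-\mathbb EF_T(X_T)|\le2\Pr(\mathcal O).$$

The heat equation gives $\partial_tF_t=-\frac12\operatorname{tr}(\Gamma_t\nabla^2F_t)$. The drift of $F_t(X_t)$ is therefore
$$\int\big[F_t(X_t+y)-F_t(X_t)-y^T\nabla F_t(X_t)-\tfrac12y^T\nabla^2F_t(X_t)y\big]d\nu(y).$$

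We bound it by Lemma 1. For $k\ge4$ we have $|\langle y,y'\rangle|^k\le\eta^2\langle y,y'\rangle^2$ on the support of $\nu$. Moreover $\iint\langle y,y'\rangle^2d\nu\,d\nu=\|\Gamma_t\|_F^2$ and $\sum_{k\ge4}1/k!<1/16$. So the drift is at most $\frac14\eta\|\Gamma_t\|_F$ in absolute value.

By (4), the eigenvalues of $\Gamma_t$ are at most $\eta/(4(1-t))$. Its trace is at most $\tau$. Thus $\|\Gamma_t\|_F^2\le\tau\eta/(4(1-t))$, and
$$|\mathbb EF_T(X_T)-\mathbb EF_0(X_0)|\le\int_0^1\frac{\eta^{3/2}\tau^{1/2}}{8\sqrt{1-t}}\,dt=\tfrac14\eta^{3/2}\tau^{1/2}.$$
The error of BMS is consequently at most
$$\tfrac18\eta^{3/2}\tau^{1/2}+\Pr(\mathcal O)\le42\,\tau^2l^{-3/2}+\Pr(\mathcal O).$$

**Step 2: the number of jumps.** Let $N_t$ count the jumps, and put
$$V_t=(1-t)|b|^2+N_t/12,\qquad R=\sum_j\rho_j.$$
Since $|\beta|\le|b|$, we have $2|\beta|^2\le R\le\kappa+2|b|^2$.

Between jumps, $\dot V=-|b|^2+2b^T\beta$. A jump $s$ of coordinate $j$ changes $V$ by
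$$\Delta=-2s\beta_j+s^2\omega_j+\tfrac1{12},\qquad\omega_j=(1-t)(M^2\Phi_t^2)_{jj}.$$
By (4), $0\le\omega_j\le M_{jj}/4$. By (5), the last two terms of $\Delta$ sum to at most $1/3$, and $|\Delta|\le7/3$.

Using (3), the drift of $V$ is
$$-|b|^2+\sum_j\omega_j+\frac R4\le-\frac{R-\kappa}2+\frac\kappa4+\frac R4=\frac{3\kappa}4-\frac R4.$$
Similarly,
$$\sum_j\int\Delta^2d\nu_j\le8|\beta|^2+\tfrac29\cdot3R\le5R.$$

Take $\theta=1/20$ and use $e^x\le1+x+x^2$ for $|x|\le1$. The drift of $e^{\theta V}$ is at most
$$e^{\theta V}\Big[\theta\Big(\frac{3\kappa}4-\frac R4\Big)+5\theta^2R\Big]=\tfrac34\theta\kappa\,e^{\theta V}.$$
Hence $\exp(\theta V_t-\frac34\theta\kappa t)$, stopped at $T$, is a supermartingale.

The eigenvalues $\mu_i$ of $I-\Phi_0$ lie in $[0,1]$ and sum to at most $\kappa$. So
$$\mathbb Ee^{\theta V_0}=\prod_i(1-2\theta\mu_i)^{-1/2}\le e^{10\theta\kappa/9},$$
and therefore $\mathbb Ee^{\theta V_T}\le e^{2\theta\kappa}$. On $\mathcal O$ we have $V_T\ge l/12=4\kappa$. Markov's inequality gives
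$$\Pr(\mathcal O)\le e^{-2\theta\kappa}=e^{-l/480}.$$

**Step 3: the optimal order.** Let $\tau\ge1$. If $l\ge48\tau$, the term $e^{-l/480}$ is at most a constant times $\tau^2l^{-3/2}$. If $l<48\tau$, then $\tau^2l^{-3/2}\ge48^{-3/2}$, so the trivial bound $1$ has the required order. Theorem 2 supplies the matching lower bound. ∎

## Appendix F: Proof of Theorem 4

Let $\Sigma_k$ be the set of combinations of at most $k$ columns of $Q$. It is closed and symmetric, and $\Sigma_k+\Sigma_1=\Sigma_{k+1}$. Write $\mathcal P_0=\mathcal N(0,I)$.

We use Strassen's theorem [13] in the following form. *Let $P,P'$ be probability measures on $\mathbb R^n$, and let $\Sigma$ be closed and symmetric. If $P'(B)\le P(B+\Sigma)$ for all compact $B$, then there are $X\sim P$ and $X'\sim P'$ with $X'-X\in\Sigma$ almost surely.*

As $\Sigma_k$ is a finite union of subspaces, sparse coefficients for a point of $\Sigma_k$ can be chosen measurably. It thus suffices to construct such couplings.

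**Step 1: three vectors suffice when $\operatorname{tr}A\le3/4$.** Let $C_j=I+\sum_{i\le j}q_iq_i^T$, and let $\phi_j$ be the density of $\mathcal N(0,C_j)$. Put $D_j=\sqrt{\det C_j}$ and $D=D_m$, so that
$$1\le D\le e^{3/8}<3/2.$$
We claim that for every $\sigma$-compact set $E$,
$$\mathcal P_0(E)\le D\,\mathcal P_a(E),\tag{6}$$
$$\mathcal P_a(E)-\mathcal P_0(E)\le(D-1)\,\mathcal P_a\big((E+\Sigma_1)\setminus E\big),\tag{7}$$
$$\mathcal P_a(E)\le(2/D)\,\mathcal P_0(E+\Sigma_1).\tag{8}$$

The functions $D_j\phi_j$ are pointwise nondecreasing in $j$, which gives (6).

For (7), put $E_j=E+\mathbb Rq_j$. This set has the same mass under $\phi_{j-1}$ and $\phi_j$, because the two laws differ by a convolution along $q_j$. Hence
$$\int_E(\phi_j-\phi_{j-1})=\int_{E_j\setminus E}(\phi_{j-1}-\phi_j).$$
The monotonicity of $D_j\phi_j$ gives
$$\phi_{j-1}-\phi_j\le(D_{j-1}^{-1}-D_j^{-1})\,D\phi_m.$$
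Summing over $j$ and using $E_j\subset E+\Sigma_1$ proves (7).

For (8), put $p_j=|q_j|^2/\operatorname{tr}A$ and $\hat q_j=q_j/|q_j|$. Then
$$I-(I+A)^{-1}\preceq A\preceq\tfrac34\sum_jp_j\hat q_j\hat q_j^T.$$
By Jensen's inequality,
$$D\phi_m(y)\le\phi_0(y)\sum_jp_j\exp\big(\tfrac38\langle\hat q_j,y\rangle^2\big).$$
Integrate the $j$-th term over the larger set $E_j$, first along $\hat q_j$. That integration yields the factor $(1-3/4)^{-1/2}=2$. So $D\,\mathcal P_a(E)\le2\sum_jp_j\mathcal P_0(E_j)$, which proves (8).

Now let $B$ be compact and put $B_i=B+\Sigma_i$. These sets are closed, so their differences are $\sigma$-compact. Observe that
$$(B_2\setminus B_1)+\Sigma_1\subset B_3\setminus B.$$
Apply (7) to $B_1$ and then (8) to $B_2\setminus B_1$. Since $2(D-1)\le1$, we obtain
$$\mathcal P_a(B_1)\le\mathcal P_0(B_1)+D^{-1}\mathcal P_0(B_3\setminus B).$$
By (6), $\mathcal P_a(B_1\setminus B)\ge D^{-1}\mathcal P_0(B_1\setminus B)$. Subtracting gives
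$$\mathcal P_a(B)\le\mathcal P_0(B_1)+D^{-1}\mathcal P_0(B_3\setminus B_1)\le\mathcal P_0(B+\Sigma_3).$$
Strassen's theorem yields a coupling with difference in $\Sigma_3$.

**Step 2: arbitrary trace.** Put $r=\lceil\frac43\operatorname{tr}A\rceil$ and $S_i=I+(i/r)A$. The matrix $S_i^{-1/2}Q/\sqrt r$ has squared Frobenius norm at most $3/4$. Apply Step 1 to it and multiply by $S_i^{1/2}$. This couples $\mathcal N(0,S_i)$ with $\mathcal N(0,S_{i+1})$, with difference in $\Sigma_3$.

Composing these $r$ couplings as a Markov chain couples $\mathcal P_0$ with $\mathcal P_a$. The difference lies in $\Sigma_{3r}$, and $3r\le4\operatorname{tr}A+3$.

**Step 3: effective dimension.** This step uses a known volume sampling identity [14], [15], whose short derivation we include. Let $L=Q^TQ$. For $J\subset\{1,\dots,m\}$, let $L_J$ be the principal submatrix and $H_J$ the span of the columns indexed by $J$. Put
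$$\tau_J=\sum_j\operatorname{dist}(q_j,H_J)^2.$$

Draw $J$ with probability $\det L_J/\det(I+L)$. Differentiating $\sum_Jx^{|J|}\det L_J=\det(I+xL)$ at $x=1$ gives $\mathbb E|J|=d$. For $j\notin J$,
$$\det L_J\cdot\operatorname{dist}(q_j,H_J)^2=\det L_{J\cup\{j\}}.$$
Summing over $J$ and $j$ gives $\mathbb E\tau_J=\mathbb E|J|=d$. Some $J$ therefore satisfies $|J|+4\tau_J\le5d$.

Let $\Pi$ be the orthogonal projection onto $H_J^\perp$. Apply Step 2 in $H_J^\perp$ to the nonzero columns of $\Pi Q$, or take the identity coupling if there are none. This couples the projections of $\mathcal P_0$ and $\mathcal P_a$. Their difference is $\Pi Qc'$, where $c'$ has at most $4\tau_J+3$ nonzero entries.

Complete the two projected vectors to $z_0\sim\mathcal P_0$ and $z\sim\mathcal P_a$ using the conditional laws. Then $z-z_0-Qc'\in H_J$. Hence $z-z_0$ is a combination of at most $|J|+4\tau_J+3\le5d+3$ columns. ∎

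## Appendix G: Proof of Proposition 1

Choose coordinates in which $q_j=\sqrt{s_j}\,e_j$. The output $z$ differs from $z_0$ in at most $l$ coordinates.

**Part 1.** Consider the event that each of the first $m$ coordinates exceeds $x$ in absolute value. Since $\sum_j(1+s_j)^{-1}=m-d$, its probability under $\mathcal P_a$ is
$$\exp\big(-(m-d+o(1))x^2/2\big)\qquad(x\to\infty).$$

Under any sampler, the event forces at least $m-l$ of the first $m$ coordinates of $z_0$ to exceed $x$ in absolute value. This has probability at most $2^m\exp(-(m-l)x^2/2)$. If $l<d$, a sufficiently large $x$ gives a positive gap that does not depend on the sampler.

For the last claim, take $s_j=\tau/m$. Then $d=\tau/(1+\tau/m)$, which exceeds any given $l<\tau$ when $m$ is large.

**Part 2.** Count how many of the first $m$ coordinates lie in $[-1,1]$. For $z_0$, each does so independently with probability greater than $0.682$. Under $\mathcal P_a$, each does so independently with probability less than $0.521$, because its variance is at least $2$.

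By Hoeffding's inequality, the count for $z_0$ exceeds $0.65m$ with probability at least $1-e^{-m/600}$. In that case the count for $z$ exceeds $0.55m$. Under $\mathcal P_a$, the count exceeds $0.55m$ with probability at most $e^{-m/600}$. The error is therefore at least $1-2e^{-m/600}$. ∎
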